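# Cryptographic Hardness of Approximate One-Sided Learning and Massart Learning of Halfspaces Under Gaussian Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove cryptographic lower bounds for three halfspace learning problems under the standard Gaussian distribution. For one-sided learning of homogeneous halfspaces, every approximation ratio below $2$ requires time $d^{\log^{1-o(1)}(1/\epsilon)}$. For halfspaces of measure $\nu$, the same holds for every ratio below $\max\{2,1/\nu\}$. This gives the multiplicative lower bound asked for by Huang and Juba. For learning with Massart noise, and for reliable learning, we show that quasi-polynomial time is necessary even for improper learners. The Massart bound holds at noise rate $\epsilon^{1-\gamma}$ for every $\gamma>0$, while the problem is easy when the rate is a small constant times $\epsilon$. We assume that Ring-LWE is sub-exponentially hard given a bootstrapping key, the form of circular security used in homomorphic encryption. All the results come from labels that look independent of the examples but are constant, or nearly so, on a hidden halfspace.

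## 1 Introduction

A halfspace is a set $H=\{x\in\mathbb R^d:\langle u,x\rangle\ge t\}$ with $\|u\|_2=1$. We identify it with its $\pm1$ indicator and call it *homogeneous* if $t=0$. Under Gaussian marginals, coming within a small additive error of the best halfspace is as hard as Learning With Errors (LWE) [DKR23, Tie23], even in the homogeneous case [HJ26].

In those reductions the label is a periodic function of a hidden projection, and the best halfspace barely beats random guessing. They therefore exclude no constant approximation ratio above $1$. They also do not apply when some halfspace is promised to describe the labels well. We prove hardness in both situations.

Throughout, $(x,y)\sim\mathcal D$ is a labeled example with $x\sim\mathcal N(0,I_d)$ and $y\in\{\pm1\}$. Learners receive i.i.d. examples and must succeed with probability $2/3$.

### 1.1 One-Sided Learning

The first task is to select a subpopulation of prescribed size with few negative labels.

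**Problem 1 (One-Sided Learning).** Fix $\nu\in(0,1)$. Let $\mathrm{opt}$ be the minimum of $\Pr[y=-1\mid x\in H]$ over halfspaces $H$ of Gaussian measure $\nu$. An $(\alpha,\epsilon)$-approximation algorithm outputs a halfspace $H$ of measure $\nu$ with $\Pr[y=-1\mid x\in H]\le\alpha\,\mathrm{opt}+\epsilon$.

The case $\nu=1/2$ is the positive-reliable learning problem for homogeneous halfspaces of [HJ26].

**Prior Work on Problem 1:** For $\nu=1/2$, error $\tilde O(\sqrt{\mathrm{opt}})$ is achievable in polynomial time [HJ25]. Under sub-exponential LWE, $(1,1/\log^{1/2+c}d)$-approximation is not [HJ26]. The latter paper asks whether any multiplicative lower bound holds, and whether larger thresholds allow stronger lower bounds. We answer both questions for Problem 1. In contrast, the two-sided error of homogeneous halfspaces admits every constant ratio above $1$ in time $\mathrm{poly}(d/\epsilon)$ [Dan15, DKKTZ21].

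### 1.2 Learning With Massart Noise

**Problem 2 (Massart Learning).** Suppose some halfspace $f$ satisfies $\Pr[y\ne f(x)\mid x]\le\eta$ for all $x$, where $\eta\le1/2$. Output any hypothesis $h$ with $\Pr[h(x)\ne y]\le\Pr[f(x)\ne y]+\epsilon$.

**Prior Work on Problem 2:** For homogeneous $f$ and constant $\eta<1/2$, polynomial time suffices [DKTZ20]. Diakonikolas, Kane, Kontonis, Tzamos and Zarifis [DKKTZ22] solve the problem for general $f$ and constant $\eta<1/2$ in time $d^{O(\log(1/\epsilon))}$. They prove a matching lower bound for statistical query (SQ) algorithms, and the same SQ bound for homogeneous $f$ with $\eta=1/2$. The LWE-based lower bound of [DKMR22] concerns the distribution-free problem.

### 1.3 Reliable Learning

**Problem 3 (Reliable Learning [KKM12]).** Output any hypothesis $h$ with $\Pr[h(x)=1,y=-1]\le\epsilon$ such that, for every halfspace $f$ with no false positives,
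$$\Pr[h(x)=-1,y=1]\le\Pr[f(x)=-1,y=1]+\epsilon .$$

**Prior Work on Problem 3:** The algorithms of [DRZ24, DIKM26] run in time $d^{O(\log(1/\epsilon))}$ times a function of $\epsilon$. This dependence on $d$ is necessary for SQ algorithms [DRZ24].

### 1.4 Our Results

Informally, we assume that Ring-LWE samples remain pseudorandom when the bits of the secret are published in encrypted form under that same secret (Assumption 9). This goes beyond the plain LWE assumption of [HJ26].

**Theorem 4 (Hardness of One-Sided Learning).** *Fix $\nu\in(0,1)$, $1\le\alpha<\max\{2,1/\nu\}$, $\gamma\in(0,1]$ and $c\in(0,1)$. Let $\epsilon=2^{-\log^\gamma d}$. Under Assumption 9, no $(\alpha,\epsilon)$-approximation algorithm for Problem 1 runs in time $d^{\log^{1-c}(1/\epsilon)}$.*

Taking $\gamma$ small shows that, for homogeneous halfspaces, no ratio below $2$ is achievable even in time $\mathrm{poly}(d)\cdot2^{\mathrm{polylog}(1/\epsilon)}$.

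In the next three theorems, $\epsilon=1/d$ and $c\in(0,1/3)$ is any constant. Running time includes the time to evaluate the hypothesis.

**Theorem 5 (Hardness of Massart Learning).** *Fix $\gamma\in(0,1)$. Under Assumption 9, Problem 2 with $\eta=\epsilon^{1-\gamma}$ cannot be solved in time $d^{\log^{1/3-c}d}$.*

The exponent of this noise rate is optimal. If $\eta$ is a sufficiently small constant times $\epsilon$, the constant-factor agnostic learner of [DKTZ22] solves Problem 2 in polynomial time.

**Theorem 6 (Hardness of Homogeneous Massart Learning).** *Under Assumption 9, Problem 2 with homogeneous $f$ and $\eta=1/2$ cannot be solved in time $d^{\log^{1/3-c}d}$.*

Thus agnostic learning of homogeneous halfspaces remains hard when one of them is the Bayes optimal classifier.

**Theorem 7 (Hardness of Reliable Learning).** *Under Assumption 9, Problem 3 cannot be solved in time $d^{\log^{1/3-c}d}$.*

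Theorem 4 needs the assumption only for polynomial moduli. Polynomial moduli also suffice to exclude polynomial time in Theorems 5–7.

### 1.5 Our Techniques

From one Ring-LWE sample we produce a uniform table $T\in\mathbb F_q^d$ and a *tag* $s\in\mathbb F_q^k$. The tag looks independent of the table. In fact, it confines $k$ hidden entries of $T$ to a list that is tiny compared with $q^k$.

We convert each table entry to a Gaussian coordinate, and label the example positive if some member of the list corresponds to a large sum. The label then looks independent of the example. It is positive on almost all of the halfspace where the hidden coordinates have a large sum. Since large sums are rare and the list is short, most labels are negative.

To obtain tags, we split the secret into $k$ residues by the Chinese remainder theorem and index the table by their possible values. Vardi [Var26] indexes tables by possible blocks of an LWE secret to prove distribution-free hardness of learning juntas. Such tables are linear in the index and hence far from uniform. We add a uniform mask and cancel it in the tag by homomorphic evaluation. The ring structure lets one sample describe all $k$ hidden entries, rather than only their sum. Hiding a small set of low entropy in a pseudorandom string is an idea of Applebaum, Barak and Wigderson [ABW10], who use planted graph assumptions. Klivans and Kothari [KK14] embed a sparse discrete problem in Gaussian coordinates.

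For Theorem 4, we place the hidden halfspace so that it is the only safe direction in which to tilt a known solution. Tilting removes half of that solution's error when $\nu=1/2$.

Massart noise requires a guarantee at every point, including points super-polynomially close to the boundary. For this we use further tags to locate the hidden sum to high precision. We also rerandomize the list, so that no fixed point is likely to be mislabeled.

## 2 Preliminaries

**Notations:** We write $\Phi$ for the standard normal distribution function, $\bar\Phi=1-\Phi$, and $\phi_s$ for the density of $\mathcal N(0,s^2)$. Distances between distributions are in total variation, and $\log$ is base two. We identify $\mathbb F_q$ with $\{0,\dots,q-1\}$. Reductions may be non-uniform, and they compute real numbers to as many bits as the learner reads.

**Ring Learning With Errors:** Let $n$ be a power of two and $q\equiv1\pmod{2n}$ a prime. Let $R_q=\mathbb F_q[X]/(X^n+1)$, and let $\|\cdot\|_\infty$ be the largest absolute value of a centered coefficient.

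An *encryption* of $\mu\in R_q$ under $z\in R_q$ is a pair $(a,az+\mu+e)$ [LPR10]. Here $a$ is uniform, and $e$ has independent discrete Gaussian coefficients of width $n$, truncated at $n^2$. Our proofs use only that $\|e\|_\infty\le n^2$. The *phase* of a pair $(a,b)$ is $b-az$.

The *bootstrapping key* $\mathsf{bk}$ consists of encryptions under $z$ of $2^l\chi$ and $2^l\chi z$, for every bit $\chi$ of every coefficient of $z$ and every $0\le l<\lceil\log q\rceil$.

**Definition 8 (Circular Ring-LWE).** Let $z\in R_q$ be uniform. Given $\mathsf{bk}$ and an oracle, distinguish between:

- **Alternative hypothesis:** the oracle returns fresh encryptions of $0$ under $z$.
- **Null hypothesis:** the oracle returns fresh uniform elements of $R_q^2$.

**Assumption 9 (Sub-exponential Circular Ring-LWE).** Fix $c_1,c_2>0$ with $c_1+c_2<1$. For all large $n$ and all $q$ as above with $n^{12}\le q\le2^{n^{c_1}}$, no non-uniform algorithm running in time $2^{n^{c_2}}$ has advantage $1/10$ in Definition 8.

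The condition $c_1+c_2<1$ reflects the known lattice attacks. Circular security assumptions of this kind underlie bootstrapping in fully homomorphic encryption [Gen09, CGGI16, HLL23].

**Parameters:** From now on $n=mk$ is sufficiently large, $m,k\ge4$ are powers of two, and $n^{12}\le q\le2^{\sqrt n}$. Linnik's theorem says that the least prime congruent to $1$ modulo $N$ is at most $N^{O(1)}$. Applying it to a power of two gives, for each $N\ge2n$, a prime $q\equiv1\pmod{2n}$ in $[N,N^{O(1)}]$.

Let $\zeta_1,\dots,\zeta_k\in\mathbb F_q$ be the distinct roots of $Y^k+1$. Each $X^m-\zeta_j$ divides $X^n+1$. For $a\in R_q$, let $a^{(j)}\in\mathbb F_q^m$ be its residue modulo $X^m-\zeta_j$. Put
$$I=[k]\times\mathbb F_q^m,\quad d=|I|=kq^m,\quad S=\{(j,z^{(j)}):j\in[k]\},\quad u=\mathbf 1_S/\sqrt k,\quad B=n^7 .$$
For an array $T$ indexed by $I$, we write $T_S$ for its $k$ entries in $S$.

Define $\Pi:R_q\to\mathbb F_q^k$ by letting $\Pi(a)_j=\sum_{l<k}a_{ml}\zeta_j^l$, the constant coefficient of $a^{(j)}$. This map is linear and onto. The value $\Pi(az)_j$ depends on $z$ only through $z^{(j)}$, and we denote it by $\Pi_j(a,z^{(j)})$.

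For a positive integer $C$, let
$$E_C=\{(p(\zeta_1),\dots,p(\zeta_k)):p\in\mathbb Z[Y],\ \deg p<k,\ \|p\|_\infty\le C\}.$$
Then $|E_C|\le(2C+1)^k$, and $\Pi(e)\in E_C$ whenever $\|e\|_\infty\le C$.

**Fact 10.** *(i) The sum of the coordinates takes at most $2C+1$ values on $E_C$. (ii) If a nonzero vector in $E_C$ has $h$ zero coordinates, then $q^h\le(C\sqrt k)^k$.*

*Proof.* For (i), the sum equals $k\,p(0)$. For (ii), consider the integer matrix of multiplication by $p$ modulo $Y^k+1$. Its determinant is nonzero, since $Y^k+1$ is irreducible over $\mathbb Q$. By Hadamard's inequality, the determinant has absolute value at most $(C\sqrt k)^k$. Modulo $q$ the matrix is diagonalizable with eigenvalues $p(\zeta_j)$, so it has corank $h$. Hence $q^h$ divides the determinant. ∎

## 3 Existence of Tags for Hidden Coordinates

The next proposition is the only step that uses the oracle. It also lets the tag carry a function of auxiliary data at the hidden coordinates, which we need in Section 4.2.

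**Proposition 11 (Tagging).** *Let $\mathbb G$ be a finite abelian group, $G\in\mathbb G^I$, and $F:\mathbb G\to\mathbb F_q^k$. Given $\mathsf{bk}$ and one oracle sample, we can compute $T\in\mathbb F_q^I$ and $s\in\mathbb F_q^k$ in time $\mathrm{poly}(d,q^k,|\mathbb G|)$. For every fixed $z,\mathsf{bk},G,F$, the table $T$ is uniform, and:*

- **Alternative hypothesis:** *$s-T_S-F\big(\sum_{i\in S}G_i\big)\in E_B$ always.*
- **Null hypothesis:** *$s$ is uniform and independent of $T$.*

*Proof.* Draw a uniform $U\in\mathbb F_q^I$. Using a fixed right inverse of $\Pi$, define $P(z)\in R_q$ with
$$\Pi(P(z))=U_S+F\Big(\sum_{i\in S}G_i\Big).$$

A branching program computes $P(z)$ in $k$ passes over the bits of $z$. Pass $j$ accumulates the linear function $z^{(j)}$. It then records $U_{(j,z^{(j)})}$ and adds $G_{(j,z^{(j)})}$ to a running sum. The program can be built without knowing $z$. It has width $q^{m+k}|\mathbb G|$ and length $kn\lceil\log q\rceil$. By Lemma 12 below, we can compute a pair $(a',b')$ with phase $P(z)+e'$, where
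$$\|e'\|_\infty\le2kn^4\lceil\log q\rceil^2\le B-n^2 .$$

Take an oracle sample $(a,b)$ and output
$$T_{(j,v)}=U_{(j,v)}+\Pi_j(a+a',v),\qquad s=\Pi(b+b').$$
Since $a$ is uniform and independent of $(U,a')$, the sum $a+a'$ is independent of $U$. So $T$ is an independent shift of a uniform table, and is uniform.

Under the null hypothesis, $b$ is uniform and independent of $(a,U)$, which gives the claim about $s$. Under the alternative hypothesis,
$$b+b'=(a+a')z+P(z)+e+e' .$$
Applying $\Pi$ gives $s=T_S+F(\sum_{i\in S}G_i)+\Pi(e+e')$, and $\Pi(e+e')\in E_B$. ∎

The lemma we used is the standard homomorphic evaluation of branching programs [GSW13, BV14, CGGI16]. We include its proof because it matters that the error does not depend on the width.

**Lemma 12 (Homomorphic Evaluation).** *Suppose a layered branching program of length $L$ reads bits of $z$ and outputs $P(z)\in R_q$. Given $\mathsf{bk}$, we can compute a pair with phase $P(z)+e$, where $\|e\|_\infty\le2Ln^3\lceil\log q\rceil$. The time is polynomial in $n$ and the size of the program.*

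*Proof.* Given a pair $C=(a,b)$, write $a=\sum_l2^la_l$ and $b=\sum_l2^lb_l$, where $a_l,b_l$ have $0/1$ coefficients. For a bit $\chi$ of $z$, use the encryptions in $\mathsf{bk}$ to form
$$\chi\odot C=\sum_l\big(b_l\,\mathrm{Enc}(2^l\chi)-a_l\,\mathrm{Enc}(2^l\chi z)\big).$$
Its phase is $\chi(b-az)$ plus an error of norm at most $2n^3\lceil\log q\rceil$.

Assign the pair $(0,\mu)$ to each terminal node with output $\mu$, and work backwards. If a node reads $\chi$ and its successors have pairs $C_0,C_1$, assign it $C_0+\chi\odot(C_1-C_0)$. The phase of this pair is the phase of $C_\chi$ plus one new error term. The pair at the start node is therefore as claimed. ∎

## 4 Hardness of Finding Hidden Halfspaces Under Gaussian Marginals

Each subsection has two steps. We first turn the oracle into labeled examples, so that the two resulting distributions are indistinguishable. We then show that a learner would distinguish them.

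Both constructions convert table entries to Gaussian coordinates. Let $\beta=\sqrt{\ln q}$, let $\mathrm{clip}$ be the projection onto $[-\beta,\beta]$, and put $V(w)=\mathrm{clip}(\Phi^{-1}(w/q))$. A random pair $(w,x)$ is an *encoding* if:

- $w$ is uniform on $\mathbb F_q$;
- the law of $x$ is within distance $q^{-2n}$ of $\mathcal N(0,1)$;
- $|\mathrm{clip}(x)-V(w)|\le1/n$ almost surely.

The next two lemmas are proved in Appendix A.

**Lemma 13 (Two Encodings).** *Let $w$ be uniform on $\mathbb F_q$.*

*(a) If $\rho$ is independent and uniform on $(0,1)$, then $x=\Phi^{-1}((w+\rho)/q)$ is exactly Gaussian and $(w,x)$ is an encoding.*

*(b) There are a random index $\iota\in[3n^6]$, functions $Q_\iota:\mathbb F_q\to\mathbb R$, and a random pair $(r,f)$ with the following properties. The variable $r$ is an integer with $|r|\le n^2$, and $f$ is uniform on $[0,1)$. If $w$, $\iota$ and $(r,f)$ are independent and $x=Q_\iota(w)+(r+f)/n^5$, then $(w,x)$ is an encoding.*

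**Lemma 14 (Covering a Halfspace).** *Fix $\theta\in(0,1/4]$, and let $n$ be large in terms of $\theta$. For every $t\ge2/\theta$ there is a set $W\subseteq\mathbb F_q^k$ with*
$$|W|\le2q^ke^{-(1-2\theta)^2t^2/2}$$
*such that, for any $k$ independent encodings $(w_j,x_j)$,*
$$\Pr\Big[\sum_jx_j\ge t\sqrt k\ \text{ and }\ w\notin W\Big]\le q^{-\theta^2k/40}.$$

### 4.1 One-Sided Learning

**Theorem 15 (Indistinguishability of a Nearly Pure Halfspace).** *Let $t=\sqrt{72k\ln n}$. Given $\mathsf{bk}$ and the oracle, we can generate examples $(x,y)$ with $x\sim\mathcal N(0,I_d)$ in time $\mathrm{poly}(d,q^k)$ each. For every fixed $z,\mathsf{bk}$, the examples are i.i.d., and:*

- **Alternative hypothesis:** *$\Pr[y=-1,\ \langle u,x\rangle\ge t]\le q^{-k/640}$.*
- **Null hypothesis:** *$y$ is independent of $x$, and $\Pr[y=-1]\ge1/2$.*

*Proof.* Obtain $(T,s)$ from Proposition 11 with trivial $\mathbb G$ and $F=0$. Convert each $T_i$ to $x_i$ by Lemma 13(a). Take $W$ from Lemma 14 with $\theta=1/4$, and set $y=1$ exactly when $s\in W+E_B$.

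Under the alternative hypothesis, $T_S\in W$ implies $y=1$, so Lemma 14 gives the bound. Under the null hypothesis, $s$ is uniform and independent of $x$. Hence
$$\Pr[y=1]\le2e^{-t^2/8}(2B+1)^k\le2n^{-k}\le1/2 .\qquad∎$$

The threshold $t$ does not depend on $q$. By raising $q$, we can therefore make the error inside the halfspace smaller than any fixed power of the halfspace's measure. This is the source of the multiplicative gap.

*Proof of Theorem 4.* Let $t_\nu=\Phi^{-1}(1-\nu)$. We work in dimension $d+1$, with examples $(x_0,x)$ and labels $y'$. For a unit vector $v$, put
$$L(v)=\Pr[y'=-1,\ \langle v,(x_0,x)\rangle\ge t_\nu].$$
The objective in Problem 1 is $L(v)/\nu$.

**Constants.** For $\psi\in(0,\pi/2)$ and $\Delta>0$, let
$$p=\bar\Phi\Big(\frac{t_\nu-(t_\nu+2\Delta)\cos\psi}{\sin\psi}\Big).$$
As $\Delta\to0$, this tends to $\bar\Phi(t_\nu\tan(\psi/2))$. That limit tends to $1/2$ as $\psi\to0$, and to $\nu$ as $\psi\to\pi/2$. So we can fix $\psi$ and $\Delta$ with $\alpha p=1-4\delta$ for some $\delta>0$.

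Next fix $\psi_0\in(0,\pi/2)$ such that
$$\Phi\Big(\frac{(t_\nu+\Delta)\cos\psi'-t_\nu}{\sin\psi'}\Big)\ge1-\delta\qquad\text{for all }0<\psi'\le\psi_0. \tag{1}$$

Let $h=(t+|t_\nu|)/\cos\psi$. Since $h=O(t)$, there is a constant $K>0$, depending only on $\nu$ and $\alpha$, with the following property. For large $t$ and independent standard normals $x_0,g$,
$$\Pr\Big[-h-1\le x_0\le-h,\quad g\ge\frac{|t_\nu|+h+1}{\sin\psi_0}\Big]\ge2e^{-Kt^2}. \tag{2}$$
Put $\lambda=e^{-Kt^2}=n^{-72Kk}$. Choose $q=n^{O(1)}$ with $q\ge n^{640(72K+1)}$, so that $q^{-k/640}\le\lambda n^{-k}$.

**The instance.** Draw $(x,y)$ from Theorem 15 and an independent $x_0\sim\mathcal N(0,1)$. Let $J=[t_\nu+\Delta,t_\nu+2\Delta]$.

- If $x_0\le-h$, set $y'=y$.
- If $x_0\in J$, set $y'=-1$ with probability $\lambda$, and $y'=1$ otherwise.
- In all other cases, set $y'=1$.

Let $M=\lambda\Pr[x_0\in J]=\Theta(\lambda)$.

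**For the alternative hypothesis,** take $v=(\cos\psi,\,u\sin\psi)$. The band $x_0\in J$ contributes at most $pM$ to $L(v)$. Any point of this halfspace with $x_0\le-h$ has $\langle u,x\rangle\ge t$. Therefore
$$L(v)\le pM+\lambda n^{-k}=(p+o(1))M .$$
If $\epsilon\le\delta M/2$, a successful run of the algorithm returns $\hat v$ with $L(\hat v)\le(1-3\delta)M$.

**For the null hypothesis,** we claim that $L(v)\ge(1-\delta)M$ for every unit $v$. Write $\langle v,(x_0,x)\rangle=x_0\cos\psi'+g\sin\psi'$, where $\psi'\in[0,\pi]$ and $g$ is a standard normal determined by $x$.

If $\psi'\le\psi_0$, the band contributes at least $(1-\delta)M$, by (1). Otherwise, consider the event in (2). On this event the inner product is at least $|t_\nu|$ when $\psi'\le\pi/2$, and at least $h\ge|t_\nu|$ when $\psi'>\pi/2$. Given the event, $y'=-1$ with probability at least $1/2$. So $L(v)\ge\lambda\ge M$.

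Estimating $L(\hat v)$ from $O(1/M^2)$ fresh examples now distinguishes the two hypotheses with advantage above $1/10$.

**Running time.** Let $m$ be a large power of two, and let $k$ be the largest power of two below $m^\gamma/\log^2m$. Then $n=m^{1+\gamma-o(1)}$ and $m\le\log d\le m^{1+o(1)}$. We have $\epsilon\le2^{-m^\gamma}$ and $M\ge2^{-O(m^\gamma/\log m)}$, so $\epsilon\le\delta M/2$ as required.

The whole distinguisher runs in time $2^{m^{1+\gamma(1-c)+o(1)}}$. This is at most $2^{n^{c_2}}$ for a constant $c_2<1$. Since $q=n^{O(1)}$, it contradicts Assumption 9. ∎

### 4.2 Massart Learning and Reliable Learning

Call a distribution *$(\tau,\eta)$-clean* if $x\sim\mathcal N(0,I_d)$ and
$$\Pr[y=1\mid x]=1\ \text{ when }\langle u,x\rangle\ge\tau,\qquad\Pr[y=1\mid x]\le\eta\ \text{ when }\langle u,x\rangle<\tau .$$

**Theorem 16 (Indistinguishability of a Pure Halfspace).** *Fix $\gamma\in(0,1)$. Put $\theta=\gamma/8$, $\eta=d^{-1+\gamma}$ and $t=\sqrt{2(1-\gamma/4)\ln d}$. Suppose $m\le k$ and $q^m\ge n^{132k/\gamma}$. Given $\mathsf{bk}$, the oracle and any $\tau\ge t$, we can generate examples $(x,y)$ in time $q^{O(k)}$ each. For every fixed $z,\mathsf{bk}$, the examples are i.i.d., and:*

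- **Alternative hypothesis:** *their law is within distance $q^{-\theta^2k/50}$ of a $(\tau,\eta)$-clean distribution.*
- **Null hypothesis:** *$y$ is independent of $x$, and $\Pr[y=1]\le\eta$.*

*Proof.* Take $W$ from Lemma 14. Since $(1-2\theta)^2(1-\gamma/4)\ge1-3\gamma/4$ and $d^{\gamma/4}\ge n^{33k}$,
$$|W|\,q^{-k}\,n^{32k}\le\eta. \tag{3}$$

**Generating the example.**

1. Apply Proposition 11 $k$ times with trivial $\mathbb G$ and $F=0$, obtaining $(T^{(l)},s^{(l)})$ for $l\in[k]$. For each $i\in I$, let
$$f_i=\sum_{l=1}^kT_i^{(l)}q^{-l}+\rho_iq^{-k},$$
where $\rho_i$ is uniform on $[0,1)$. The $f_i$ are independent and uniform on $[0,1)$. Draw $r_i$ given $f_i$, and draw $\iota_i$, as in Lemma 13(b).

2. For $i=(j,v)\in I$, let
$$G_i=(\iota_i\mathbf e_j,\ r_i,\ T_i^{(1)},\dots,T_i^{(k)})\in\mathbb Z^{2k+1},$$
where $\mathbf e_j$ is the $j$th basis vector of $\mathbb Z^k$. Write
$$\omega=\sum_{i\in S}G_i=(\iota_S,R,A_1,\dots,A_k).$$
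All its entries are below $q^2/2$ in absolute value, so we may represent it in $\mathbb G=\mathbb Z_{q^2}^{2k+1}$. Draw a uniformly random function $F:\mathbb G\to\mathbb F_q^k$. Apply Proposition 11 with $G$ and $F$ to obtain $(T,s)$.

3. Draw uniform permutations $\pi_1,\dots,\pi_k$ of $\mathbb F_q$, and let $\pi$ denote their coordinatewise action on $\mathbb F_q^k$. For $i=(j,v)$, set
$$w_i=\pi_j^{-1}(T_i),\qquad x_i=Q_{\iota_i}(w_i)+(r_i+f_i)/n^5 .$$

Let $Z$ denote everything drawn in Step 1. The table $T$ is uniform given $(Z,F,\pi)$, and hence so is $w$. It follows that
$$Z,\ w,\ F,\ \pi\ \text{ are mutually independent.} \tag{4}$$
In particular, the pairs $(w_i,x_i)$ are independent encodings. The law of $x$ is within distance $dq^{-2n}\le q^{-k}$ of $\mathcal N(0,I_d)$.

**Generating the label.** Let $\Omega$ be the set of integer tuples $\omega'=(\iota',R',A_1',\dots,A_k')$ such that:

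- $\iota'\in[3n^6]^k$ and $|R'|\le kn^2$;
- each $A'_l$ lies in $[0,kq)$ and is congruent modulo $q$ to the coordinate sum of some vector in $s^{(l)}-E_B$.

By Fact 10(i),
$$|\Omega|\le(3n^6)^k(2kn^2+1)\big(k(2B+1)\big)^k\le n^{17k}.$$
For $w'\in\mathbb F_q^k$ and such a tuple $\omega'$, define
$$\mathrm{val}(w',\omega')=\sum_jQ_{\iota'_j}(w'_j)+\Big(R'+\sum_lA'_lq^{-l}\Big)\Big/n^5 .$$
Call $(w',\omega')\in W\times\Omega$ *consistent* if $s-\pi(w')-F(\omega')\in E_B$. Set $y=1$ exactly when some consistent pair has $\mathrm{val}(w',\omega')\ge\tau\sqrt k$. None of these steps needs $S$, and together they take time $q^{O(k)}$.

**For the null hypothesis,** the label is a function of the tags, $F$ and $\pi$. These are jointly independent of $x$. The tag $s$ is uniform given the others, so (3) gives $\Pr[y=1]\le|W||\Omega||E_B|q^{-k}\le\eta$.

**For the alternative hypothesis,** Proposition 11 gives
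$$\omega\in\Omega,\qquad s-\pi(w_S)-F(\omega)\in E_B. \tag{5}$$
By construction,
$$0\le\sum_{i\in S}x_i-\mathrm{val}(w_S,\omega)<q^{-k}. \tag{6}$$

*Points inside the halfspace.* Suppose $\langle u,x\rangle\ge\tau$ and $y=-1$. By (5) and (6), either $w_S\notin W$, or $\sum_{i\in S}x_i$ lies in $[\tau\sqrt k,\tau\sqrt k+q^{-k})$. Lemma 14 then gives
$$\Pr[\langle u,x\rangle\ge\tau,\ y=-1]\le q^{-\theta^2k/40}+2q^{-k}. \tag{7}$$

*Points outside the halfspace.* Fix $(Z,w)$ with $\langle u,x\rangle<\tau$. This fixes $x$, $\omega$ and $\Omega$. By (4), $F$ and $\pi$ are still independent and uniform.

By (6), $\mathrm{val}(w_S,\omega)<\tau\sqrt k$. So $y=1$ requires a consistent pair $(w',\omega')\ne(w_S,\omega)$. By (5), such a pair satisfies
$$\pi(w_S)-\pi(w')+F(\omega)-F(\omega')\in E_{2B}. \tag{8}$$
This event involves only $F$ and $\pi$, and not the encryption errors. We bound its probability for a fixed pair $(w',\omega')$.

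If $\omega'\ne\omega$, the left side of (8) is uniform. The probability is then $|E_{2B}|q^{-k}$.

If $\omega'=\omega$, then $w'$ agrees with $w_S$ in some number $h<k$ of coordinates. The left side is uniform over the $(q-1)^{k-h}$ vectors that vanish at exactly those coordinates. By Fact 10(ii), the probability is zero unless $q^h\le(2B\sqrt k)^k$. In that case it is at most
$$|E_{2B}|\,2^kq^{h-k}\le(4B+1)^k(4B\sqrt k)^kq^{-k}.$$

Both bounds are at most $n^{15k}q^{-k}$. A union bound over $W\times\Omega$, together with (3), gives $\Pr[y=1\mid Z,w]\le\eta$. Hence $\Pr[y=1\mid x]\le\eta$ outside the halfspace.

Finally, change $y$ to $1$ on the event in (7). Then replace the law of $x$ by $\mathcal N(0,I_d)$, keeping the conditional law of $y$ and using the halfspace's own label wherever that law is undefined. The result is $(\tau,\eta)$-clean. Its distance from the original law is at most $q^{-\theta^2k/40}+3q^{-k}\le q^{-\theta^2k/50}$. ∎

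*Proof of Theorems 5, 6 and 7.* For Theorems 6 and 7, take $\gamma=1/2$.

**Parameters.** Fix $\sigma\in(0,1/2)$ with $\sigma/(1+\sigma)>1/3-c$. Let $m$ be a large power of two, let $\kappa$ be the largest power of two below $m^\sigma$, and put $k=\kappa m$. Choose $q$ with $n^{132\kappa/\gamma}\le q\le n^{O(\kappa)}$. Then Theorem 16 applies, and
$$n=m^{2+\sigma+o(1)},\qquad\log q=m^{\sigma+o(1)},\qquad\log d=m^{1+\sigma+o(1)}.$$

The tests below use at most $d^{\log^{1/3-c}d}\cdot\mathrm{poly}(d)=d^{o(\kappa)}=q^{o(k)}$ examples. Under the alternative hypothesis we may therefore treat all examples as clean. This changes probabilities by $o(1)$.

The total running time is $q^{O(k)}=2^{m^{1+2\sigma+o(1)}}$. Since $\sigma+(1+2\sigma)<2+\sigma$, Assumption 9 covers this modulus and running time. It remains to turn each learner into a test.

**The test.** Define the *gain* of a hypothesis $h$ as
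$$\mathrm{gain}(h)=\Pr[h=1,y=1]-\Pr[h=1,y=-1]=\Pr[y=1]-\Pr[h\ne y].$$
We run the learner, enforcing its time bound, and estimate the gain of its output to within $1/(3d)$ from $O(d^2)$ fresh examples.

In each null instance below, the label is positive with conditional probability at most $1/2$ at every point. Every hypothesis then has gain at most $0$. So it suffices to show that, under the alternative hypothesis, a successful learner has gain at least $1/d$.

**Theorems 5 and 7.** Use $\tau=t$. The halfspace $\{\langle u,x\rangle\ge t\}$ satisfies the Massart condition with rate $\eta=\epsilon^{1-\gamma}$, and it has no false positives. Its gain is
$$\bar\Phi(t)=d^{-1+\gamma/4-o(1)}\ge3/d .$$
A solution to Problem 2 loses at most $\epsilon$ of this gain. A solution to Problem 3 loses at most $2\epsilon$.

**Theorem 6.** Add a coordinate $x_0\sim\mathcal N(0,1)$. If $x_0\ge1$, draw $(x,y)$ from Theorem 16 with $\tau=tx_0$. Otherwise draw a Gaussian $x$ and a uniform label. The homogeneous halfspace $\{\langle u,x\rangle-tx_0\ge0\}$ then satisfies the Massart condition with rate $1/2$. Its gain is
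$$\Pr[x_0\ge1,\ \langle u,x\rangle\ge tx_0]\ge\Pr[1\le x_0\le1+t^{-2}]\cdot\bar\Phi(t+1/t)=d^{-1+\gamma/4-o(1)}\ge3/d .$$
A solution to Problem 2 loses at most $\epsilon$ of this gain. ∎

To exclude only time $d^C$, take $\kappa$ in this proof to be a power of two that is large in terms of $C$ and $\gamma$. Then $q=n^{O(1)}$, and the distinguisher runs in time $2^{O(\sqrt n\log n)}$.

## 5 Future Work

Three questions remain.

1. Do these results follow from plain LWE? We use the ring to describe $k$ hidden entries with one tag, and circular security to make the table uniform. Both enter only through Proposition 11 and Fact 10.
2. Can the exponent $1/3$ in Theorems 5–7 be raised to $1$? For Theorem 5, this would match the algorithm of [DKKTZ22].
3. Can the ratio $\max\{2,1/\nu\}$ be approached in time $\mathrm{poly}(d/\epsilon)$? We prove only the lower bound.

## Appendix A: Omitted Proofs of Section 4

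*Proof of Lemma 13.* In (a), $(w+\rho)/q$ is uniform on $(0,1)$, so $x$ is Gaussian.

For (b) we use the usual smoothing of a discrete Gaussian, as in [Reg09]. By Poisson summation, for all $s\ge1$ and $a\in\mathbb R$,
$$\sum_{j\in\mathbb Z}\phi_s(j+a)=1+O(e^{-2\pi^2s^2}). \tag{9}$$

Put $s_2=n^{-4}$ and $s_1=\sqrt{1-s_2^2}$. Given $f$, draw $r\in\mathbb Z\cap[-n^2,n^2]$ with probability proportional to $\phi_n(r+f)$. Let $g=(r+f)/n^5$. By (9) and the Gaussian tail bound, $g$ is within distance $e^{-\Omega(n^2)}$ of $\mathcal N(0,s_2^2)$. Also $|g|\le\Delta:=2n^{-3}$.

Let $Q$ be the right-continuous quantile function of the distribution on $n^{-5}\mathbb Z\cap[-n,n]$ with weights proportional to $\phi_{s_1}$. For independent uniform $\rho\in(0,1)$, the variable $\xi=Q((w+\rho)/q)$ has this distribution. Set $x=\xi+g$. Sum the identity
$$\phi_{s_1}(\xi)\,\phi_{s_2}(x-\xi)=\phi_1(x)\,\phi_{s_1s_2}(\xi-s_1^2x)$$
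over $\xi\in n^{-5}\mathbb Z$, and apply (9), noting that $n^5s_1s_2\ge n/2$. Together with the tail bound for the truncation, this shows that $x$ is within distance $e^{-\Omega(n^2)}\le q^{-2n}$ of $\mathcal N(0,1)$.

The function $Q$ jumps at no more than $2n^6$ points $p_i$. The map $w\mapsto Q((w+\rho)/q)$ depends only on the position of $\rho$ among the fractional parts of the numbers $qp_i$. Let $\iota$ be this position and $Q_\iota$ the corresponding map.

It remains to compare $\mathrm{clip}(x)$ with $V(w)$. The argument also covers (a), with $\xi=x$ and $g=0$. Fix the outcome, and let $\xi'$ be an independent copy of $\xi$. By the definition of a quantile,
$$\Pr[\xi'<\xi]\le(w+\rho)/q\le\Pr[\xi'\le\xi].$$
Since $|g|\le\Delta$ and the law of $x$ is within $1/q$ of Gaussian,
$$\Phi(\xi-\Delta)\le(w+2)/q,\qquad\Phi(\xi+\Delta)\ge(w-1)/q .$$
The function $\mathrm{clip}\circ\Phi^{-1}$ is nondecreasing, with Lipschitz constant $1/\phi_1(\beta)=\sqrt{2\pi q}$. Hence
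$$|\mathrm{clip}(x)-V(w)|\le2\Delta+2\sqrt{2\pi/q}\le1/n .\qquad∎$$

*Proof of Lemma 14.* Put $h=2t^2/\ln q$, and let $W=W_1\cup W_2$, where
$$W_1=\Big\{w:\sum_jV(w_j)\ge(1-\theta)t\sqrt k\Big\},$$
$$W_2=\big\{w:V(w_j)\ge\beta-1/n\text{ for at least }h\text{ indices }j\big\}.$$

To bound $|W|$, couple a uniform $w$ with an exactly Gaussian vector $g$ by Lemma 13(a). If $w\in W_1$, then
$$\sum_j\mathrm{clip}(g_j)\ge(1-\theta)t\sqrt k-1\ge(1-2\theta)t\sqrt k .$$
This sum has mean zero and is $\sqrt k$-Lipschitz in $g$. By Gaussian concentration, $\Pr[w\in W_1]\le e^{-(1-2\theta)^2t^2/2}$.

For $W_2$, we have $\Pr[V(w_j)\ge\beta-1/n]\le\bar\Phi(\beta-2/n)\le q^{-1/3}$. Since $k\le q^{1/12}$,
$$\Pr[w\in W_2]\le(kq^{-1/3})^{\lceil h\rceil}\le q^{-h/4}=e^{-t^2/2}.$$
This proves the bound on $|W|$.

Now take any independent encodings, and suppose that $\sum_jx_j\ge t\sqrt k$ and $w\notin W$. Since $w\notin W_1$,
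$$\sum_j\max(x_j-\beta,0)\ge\theta t\sqrt k-1\ge\theta t\sqrt k/2 .$$
Since $w\notin W_2$, fewer than $h$ terms of this sum are nonzero. By Cauchy–Schwarz,
$$\|x\|_2^2\ge\frac{\theta^2t^2k}{4h}=\frac{\theta^2k\ln q}{8}.$$
A standard Gaussian vector in $\mathbb R^k$ satisfies $\mathbb E\,e^{\|x\|_2^2/4}=2^{k/2}$. So for large $n$, the event has probability at most
$$2^{k/2}q^{-\theta^2k/32}+kq^{-2n}\le q^{-\theta^2k/40}.\qquad∎$$
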